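# Binomial Tail Bounds for Correlated MinHash Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest and most accurate variants of ProbMinHash produce signatures with statistically dependent components. It was left open whether this dependence can make similarity estimates worse, and the variants were not recommended for indexing. We show that the variance can exceed that of independent minwise hashing. However, for all weights and input sizes, both tails of the number of collisions are bounded by exact binomial tails once the similarity is shifted by $O(\log m/m)$, where $m$ is the signature size. The guarantees of independent hashing therefore carry over to confidence intervals at every level and, up to a factor of two, to every monotone indexing rule. The tail bound holds for arbitrary $[0,1]$-valued functions of the bins of a hash partition, where the order of the shift is optimal. With one more logarithm it holds for Latin hypercube sampling in any dimension. The proof rests on two results on multidimensional permanents that are independent of the dimension: a Bregman-type upper bound and a zero-free polydisk.

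## 1 Introduction

Minwise hashing [1] compares sets through short signatures. For finite weighted sets $A$ and $B$, the relevant measure is the probability Jaccard similarity [2]

$$J_P=\sum_{d:\,w_A(d)w_B(d)>0}\Big(\sum_{d'}\max\Big(\frac{w_A(d')}{w_A(d)},\frac{w_B(d')}{w_B(d)}\Big)\Big)^{-1}.$$

Each element $d$ receives standard exponential hash values $T_1(d),\dots,T_m(d)$, independently of all other elements. The $k$-th signature component is

$$z_k(A)=\operatorname*{arg\,min}_d\;T_k(d)/w_A(d).$$

A *collision* $z_k(A)=z_k(B)$ has probability $J_P$ [2]. If $S$ counts the collisions, $S/m$ is thus an unbiased estimator of $J_P$. In P-MinHash [2] all hash values are independent, and $S$ is binomial.

Throughout, hash functions are ideal, $m\ge2$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1.1 Dependent Components

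Ertl [3] proposed two algorithms in which the hash values of one element are correlated. Both cut $[0,\infty)$ into intervals and assign an interval to each pair $(k,d)$. Given these assignments, the $T_k(d)$ are drawn independently from the exponential distribution conditioned on their intervals.

- **ProbMinHash3** uses the intervals $[(j-1)\lambda,j\lambda)$ with $\lambda=\log\frac m{m-1}$. Each element draws a sequence of independent uniform labels from $[m]=\{1,\dots,m\}$. Component $k$ gets interval $j$ if label $k$ first appears at position $j$.
- **ProbMinHash4** uses the $m$ equally likely intervals $[e_{j-1},e_j)$ with $e_j=\log\frac m{m-j}$. Each element draws a uniform permutation $\pi_d$, and component $k$ gets interval $\pi_d(k)$.

In the experiments of [3], both had smaller errors than P-MinHash. Whether their variance is never larger was posed there as an open question. The difficulty is that a weighted collision is not a monotone function of the hash values, and the number of elements is unbounded.

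### 1.2 Related Work

For unweighted sets, the variance of SuperMinHash is known exactly [4], and Fast Similarity Sketching (FSS) satisfies Chernoff-type bounds [5].

ProbMinHash4 is a Latin hypercube sample [6] with one dimension per element. Owen [7] bounded the variance of such samples, and Loh [8] proved normal approximations in fixed dimension. Negative dependence fails already for differences of boxes, by a factor that grows with the dimension [9].

Tail probabilities of Latin hypercube samples are governed by permanents. Bregman's theorem [10] bounds the permanent of a 0-1 matrix, and there are analogues for hypergraphs of fixed uniformity [11], [12]. The inequalities of Carlen, Lieb, and Loss [13] and of Bristiel and Caputo [14] can be applied one dimension at a time. The latter gives the best dimension-free bound we know from the literature: $r$ sample points all lie in a set of measure $p$ with probability at most $\tilde p^{\,r}$, where

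$$\tilde p=p^{\log(m!)/(m\log m)}.$$

For fixed $p$, this is a shift of order $1/\log m$. Barvinok [15] showed that the permanent of an $N$-dimensional tensor has no zeros within entrywise distance of order $1/N$ from the all-ones tensor.

We borrow Radhakrishnan's random-order entropy argument [16], column-by-column exposure as in [17], and the idea of scaling a matrix and expanding its permanent in centered terms [18], [19]. The last step uses Cramér's exponential tilting.

### 1.3 Applications

Searching a large collection requires very small error probabilities per pair, which a variance bound cannot supply. Moreover, an index does not look at $S$ alone. It may, for example, split the signature into $L$ bands of $r$ components and report a pair if some band collides completely.

We call a reporting rule *monotone* if it depends only on the set of colliding components and further collisions never turn acceptance into rejection. Banding and thresholding are monotone. Their usual analysis assumes independence, which is why [3] recommends the independent variants for indexing.

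### 1.4 Our Contributions

Let $\mathrm{Bin}_q$ be binomial with parameters $m$ and $q$. A random variable $S\in[0,m]$ with mean $mp$ has *binomial tails with shift $\eta$* if, for all $q\in[0,1]$ and all integers $s$,

$$\begin{aligned}\Pr(S\ge s)&\le\Pr(\mathrm{Bin}_q\ge s)&&\text{when } q\ge p+\eta,\ s\ge mq,\\ \Pr(S\le s)&\le\Pr(\mathrm{Bin}_q\le s)&&\text{when } q\le p-\eta,\ s\le mq.\end{aligned}\tag{1}$$

**Theorem 1.** *For ProbMinHash3 and ProbMinHash4 and any two nonempty weighted sets, the number of collisions has binomial tails with shift $\eta=C\log m/m$. The same holds for SuperMinHash and FSS on unweighted sets.*

The comparison has no prefactor and extends from the center of the distribution to $s=0$ and $s=m$. For fixed similarity in $(0,1)$, the shift is negligible compared with the standard error, which has order $m^{-1/2}$.

**Corollary 2.** *With these signatures, a monotone rule accepts a pair with at most twice the probability it would have with independent components at similarity $\min(1,J_P+\eta)$. It rejects with at most twice the probability it would have at similarity $\max(0,J_P-\eta)$.*

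The underlying result is more general. Let $\pi_1,\dots,\pi_N$ be uniform permutations of $[m]$, and let $U_1,\dots,U_m$ be identically distributed random objects, all independent. We call the points

$$X_k=(\pi_1(k),\dots,\pi_N(k),U_k),\qquad k\in[m],$$

a *Latin design*, and we refer to $k$ as a *row*. Latin hypercube sampling is the case in which $U_k$ holds the offsets within the strata.

A *bin function* depends on each of the first $N$ coordinates only through whether it equals 1. Equivalently, $N$ distinct keys are hashed to $m$ bins, and the function depends arbitrarily on $U_k$ and on the set of keys in bin $k$.

**Theorem 3.** *For every Latin design and every measurable $f$ with values in $[0,1]$, the sum $S=\sum_kf(X_k)$ has binomial tails with shift $C\log^2m/m$. For bin functions the shift $C\log m/m$ suffices, and this order is optimal.*

The main ingredients are Theorems 6 and 8. The first reduces the shift $1/\log m$ obtained from [14] to $O(\log^2m/m)$. The second replaces the radius $1/N$ of [15] by an absolute constant.

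Finally, Section 3 answers the question of [3] in the negative. It also shows that ProbMinHash4 requires a shift of order at least $1/m$.

## 2 Methodology

We first bound the moment generating function of $S$ on the real axis. We then show that it has no complex zeros near the origin. Together these facts give (1).

### 2.1 Latin Designs

The points $X_k$ are exchangeable, and each has independent coordinates. Means and norms of a function refer to the law of a single point. After averaging over $U$, a function $f$ has the orthogonal Hoeffding decomposition $\sum_{I\subseteq[N]}f_I$. Here $f_I$ depends only on the coordinates in $I$ and has mean zero in each of them. We write $f^{(1)}=\sum_if_{\{i\}}$.

For real $f$, put $p=\mathbb Ef$, $h=f-p-f^{(1)}$, and $\sigma^2=\mathbb Eh^2$. Every coordinate takes each value once, so $S-mp=\sum_kh(X_k)$. Two distinct entries of a permutation give

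$$\mathbb Ef_I(X_1)f_{I'}(X_2)=\mathbf 1(I=I')\,(1-m)^{-|I|}\|f_I\|_2^2.$$

This leads to the known formula [7]

$$\operatorname{Var}S=m\sigma^2+m(m-1)\sum_{|I|\ge2}(1-m)^{-|I|}\|f_I\|_2^2,$$

and hence to

$$\tfrac34m\sigma^2\le\operatorname{Var}S\le\tfrac{m^2}{m-1}\sigma^2,\tag{2}$$

where the lower bound requires $m\ge3$.

We use three published inequalities. The first is

$$\mathbb E\prod_k|g_k(X_k)|\le\prod_k\|g_k\|_2.\tag{3}$$

For one permutation this is the theorem of [13]. The general case follows by integrating out one permutation at a time.

The second is Bonami's inequality [20]. For independent uniform signs $\varepsilon_i$, real coefficients $c_T$, and $r\ge2$,

$$\Big\|\sum_Tc_T\prod_{i\in T}\varepsilon_i\Big\|_r^2\le\sum_T(r-1)^{|T|}c_T^2.\tag{4}$$

The third is due to Alfers and Dinges and to Zubkov and Serov [21]. Let $\bar\Phi$ be the standard normal upper tail and $D(x\|q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$. For $0<q<1$ and integers $1\le s\le m$,

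$$\Pr(\mathrm{Bin}_q\ge s)\ge\bar\Phi\Big(\operatorname{sgn}(s-mq)\sqrt{2mD(s/m\,\|\,q)}\Big).\tag{5}$$

The case $s=m$ follows directly from $\bar\Phi(z)\le e^{-z^2/2}$.

### 2.2 Single Steps

Let $\phi_a(u)=(u-1)+a(u-1)^2$. A finitely valued random vector $(Y_1,\dots,Y_m)$ is *$a$-tame* if, for all nonnegative functions $u_k$,

$$\mathbb E\phi_a(u_k(Y_k))\le0\ \text{ for all }k\quad\Longrightarrow\quad\mathbb E\prod_ku_k(Y_k)\le1.$$

Tameness is preserved when $a$ increases. Constant entries may be ignored, because $\phi_a(u)\le0$ implies $u\le1$.

**Lemma 4.**

*(i) A uniform permutation of $[m]$ is $a$-tame for $a=4\log m/(m-1)$.*

*(ii) The indicator vector of a row chosen uniformly among $n$ given rows is $a$-tame for $a=16/n$.*

*Proof.* If $a\ge1/2$, then $\phi_a(u)\ge(u^2-1)/2$, and both claims follow from (3). Assume $a<1/2$.

(i) Let $\beta=(H_m-1)/(m-1)$, where $H_m$ is the harmonic number. Then $\beta\le a/4<1/8$. For each value $u=u_k(j)$, define $y=y_{kj}$ by

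$$y=\frac{(1-\beta)u}{1-\beta u}\quad\text{if }\beta u\le\tfrac34,\qquad y=eu\quad\text{otherwise}.$$

In the first case,

$$(1-\beta)(y-1)=(u-1)+\frac{\beta(u-1)^2}{1-\beta u},\qquad u\big(1+\beta(y-1)\big)=y.$$

In the second case, $4\beta(u-1)^2\ge(3-8\beta)u\ge2u$. So in both cases

$$(1-\beta)(y-1)\le\phi_a(u),\qquad u\min\big(1+\beta(y-1),e\big)\le y.\tag{6}$$

In particular, every row of $(y_{kj})$ has mean at most 1.

Suppose $Z=\mathbb E\prod_ku_k(\pi(k))>0$, and let $\nu(\pi)=\prod_ku_k(\pi(k))/(m!Z)$. Fix an order of the rows. Let $R_k$ be the set of values of $\pi$ at row $k$ and all later rows, and let $M_k$ be the mean of $y_{kj}$ over $j\in R_k$.

Let the rows successively choose unused columns with probabilities proportional to $y_{kj}$. This produces a permutation $\pi$ in the support of $\nu$ with probability

$$Q(\pi)=\frac1{m!}\prod_k\frac{y_{k\pi(k)}}{M_k}.$$

Since $\mathbb E_\nu\log(Q/\nu)\le0$,

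$$\log Z\le\sum_k\mathbb E_\nu\log\frac{u_k(\pi(k))\,M_k}{y_{k\pi(k)}}.\tag{7}$$

Now fix $\pi$ and average over a uniform order. The size $i=|R_k|$ is uniform on $[m]$, and the members of $R_k$ other than $\pi(k)$ form a uniform subset of the remaining columns. With $y=y_{k\pi(k)}$,

$$\mathbb E(M_k\mid i)\le1+\frac{m-i}{i(m-1)}(y-1),\qquad M_k\le\frac mi.$$

By Jensen's inequality, the first bound gives $\mathbb E\log M_k\le\log(1+\beta(y-1))$. The second gives $\mathbb E\log M_k\le\frac1m\log(m^m/m!)\le1$. By (6), the averaged right side of (7) is nonpositive.

(ii) Here $n>32$. Let $u$ and $u'$ be the values of $u_k$ when row $k$ is chosen and not chosen, respectively. The hypothesis is

$$\phi_a(u)+(n-1)\phi_a(u')\le0.$$

Since $\phi_a(u')\ge-1$, it implies $a(u-1)^2\le n$, so $u\le1+n/4\le n/e$. Hence $u=(1+nz)e^{-z}$ for some $z=z_k\in[-1/n,1]$. Then

$$\begin{aligned}\phi_a(u)+(n-1)\phi_a(e^{-z})&\ge n\big((1+z)e^{-z}-1\big)+a\,\tfrac{n-1}n(u-e^{-z})^2\\&\ge-nz^2+16e^{-2}(n-1)z^2\ge0.\end{aligned}$$

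As $\phi_a$ is strictly increasing on $[0,\infty)$, we obtain $u'\le e^{-z}$. The expected product is therefore at most $(1+\sum_kz_k)e^{-\sum_kz_k}\le1$. ∎

### 2.3 Sequences of Steps

An *exposure* is a finite sequence of steps, in each of which every row makes a finitely valued observation. We require that the conditional law of a row's next observation, given the past of all rows, depends only on that row's own past. The exposure is $a$-tame if every step is $a$-tame conditionally on the past.

The loss in the following lemma does not depend on the number of steps.

**Lemma 5.** *Consider an $a$-tame exposure with $m\ge3$ and $a\ge1/m$. If $g_k\in[0,1]$ is a function of the observations of row $k$, then*

$$\mathbb E\prod_kg_k\le\prod_k\min\big(\max g_k,\ \mathbb Eg_k+4a\log m\big).$$

*If there is only one step, then also $\mathbb E\prod_kg_k\le\prod_k\min(1,\mathbb Eg_k+a)$.*

*Proof.* The first claim is trivial for $a>1/4$. Otherwise put $\kappa=4a\le1$ and

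$$\Psi(v)=v-\kappa\log(1+v/\kappa),\qquad\Psi'(v)=\frac v{v+\kappa}.$$

For $v_0\in(0,1]$, $v\in[0,1]$, and $u=v/v_0$,

$$\frac{\Psi(v)-\Psi(v_0)}{v_0\Psi'(v_0)}=(u-1)+\int_1^u\frac{\kappa(s-1)}{v_0s+\kappa}\,ds\ge\phi_a(u),\tag{8}$$

because $v_0s+\kappa\le2$ on the range of integration.

Define $v_{t,k}\in[0,1]$ by letting $\Psi(v_{t,k})$ be the conditional mean of $\Psi(g_k)$ given the first $t$ observations of row $k$. By the definition of an exposure, $\Psi(v_{t,k})$ is a martingale with respect to the past of all rows.

If all $v_{t-1,k}$ are positive, (8) shows that $\phi_a(v_{t,k}/v_{t-1,k})$ has nonpositive conditional mean, so tameness applies. If some $v_{t-1,k}$ vanishes, so does $v_{t,k}$. Thus $\prod_kv_{t,k}$ is a supermartingale, and $\mathbb E\prod_kg_k\le\prod_kv_{0,k}$. Clearly $v_{0,k}\le\max g_k$. Moreover,

$$v_{0,k}\le\Psi(v_{0,k})+\kappa\log(1+1/\kappa)\le\mathbb Eg_k+4a\log m.$$

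For one step we may assume $a\le1$. Let $p=\mathbb Eg_k$ and $v=\min(1,p+a)$. It suffices to check that $\mathbb E\phi_a(g_k/v)\le0$. This is clear if $v=1$. Otherwise it follows from $\mathbb E(g_k-v)=-a$ and $\mathbb E(g_k-v)^2\le p+a^2\le v$. ∎

**Theorem 6.** *For every Latin design and all functions $g_k$ with values in $[0,1]$,*

$$\mathbb E\prod_kg_k(X_k)\le\prod_k(\mathbb Eg_k+\delta),\qquad\delta=\frac{16\log^2m}{m-1}.$$

*For bin functions one may take $\delta=64\log m/m$.*

*Proof.* The case $m=2$ is trivial. Otherwise integrate out the independent $U_k$. Expose the permutations one at a time, or for bin functions the indicator vectors $(\mathbf 1(\pi_i(k)=1))_k$. Then apply Lemmas 4 and 5. ∎

In particular, an $N$-partite $N$-uniform hypergraph with parts of size $m$ and edge density $p$ has at most $(p+16\log^2m/(m-1))^m\,m!^{N-1}$ perfect matchings, however large $N$ is.

### 2.4 Absence of Zeros

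Markov's inequality loses a factor in the tail probability, and near the center a shift of order $\log m/m$ cannot absorb it. To avoid this loss, we turn to complex functions.

**Lemma 7.** *Let $f$ be bounded and complex with $\mathbb Ef=0$ and $f^{(1)}=0$. For $1\le r\le m$,*

$$\Big|\mathbb E\prod_{k\le r}f(X_k)\Big|\le\Big(\frac{30r}m\|f\|_2\Big)^r.$$

*Proof.* The case $r=1$ is trivial, and (3) covers $30r\ge m$. In the remaining case, integrate out the $U_k$ and expand the product into terms $\prod_kf_{I_k}(X_k)$.

For one such term, let $A_i=\{k:i\in I_k\}$. The values $x_k=\pi_i(k)$, $k\in A_i$, have probability $\mathbf 1(\text{all distinct})/(m)_{|A_i|}$. The falling factorial satisfies $(m)_n\ge(m/e)^n$. The indicator is the determinant

$$\sum_{\tau\in\operatorname{Sym}(A_i)}\operatorname{sgn}(\tau)\prod_{k\in A_i}\mathbf 1(x_k=x_{\tau(k)}).$$

Insert this expansion for every coordinate. If $\tau$ fixes $k$, then $x_k$ occurs only in $f_{I_k}$, and summing over it gives zero. We may therefore keep only the permutations without fixed points.

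Their signed sum is the same determinant with its diagonal set to zero. Its absolute value is $\prod_{j\in[m]}|n_j-1|$, where $n_j$ is the multiplicity of $j$ among the $x_k$.

Let $\xi_{ij}$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then

$$\mathbb E\xi_{ij}^n=\frac{2^n+2(-1)^n}3\ge|n-1|\qquad(n\ge0).$$

Taking absolute values and summing over all terms gives

$$\Big|\mathbb E\prod_{k\le r}f(X_k)\Big|\le\mathbb EF^r,\qquad F=\sum_I\Big(\frac em\Big)^{|I|}\sum_{x\in[m]^I}|f_I(x)|\prod_{i\in I}\xi_{i,x_i}.$$

The polynomial $F$ is multilinear, so $|F|^r$ is convex in each variable. Each $\xi_{ij}$ is centered and lies in $[-2,2]$. Replacing it by a uniform element of $\{-2,2\}$ therefore cannot decrease $\mathbb E|F|^r$. Now (4) and $4e^2<30$ yield

$$\|F\|_r^2\le\sum_{|I|\ge2}\Big(\frac{4e^2(r-1)}m\Big)^{|I|}\|f_I\|_2^2\le\Big(\frac{30r}m\Big)^2\|f\|_2^2.\qquad∎$$

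**Theorem 8.** *If a complex function $g$ satisfies $|g-1|\le10^{-3}$ everywhere, then $\mathbb E\prod_kg(X_k)\ne0$. In particular, a tensor of any dimension with entries within $10^{-3}$ of $1$ has nonzero multidimensional permanent.*

*Proof.* Integrate out the $U_k$, so that $g$ is a tensor on $[m]^N$. Its permanent is $m!^{N-1}\,\mathbb E\prod_kg(X_k)$.

Put $\rho=10^{-3}$. For $\psi(x)=\sum_i\psi_i(x_i)$ with centered complex $\psi_i$, let

$$P_\psi(x)=\prod_i(1+\psi_i(x_i)).$$

Then $\mathbb EP_\psi=1$, $P_\psi^{(1)}=\psi$, and $\|P_\psi\|_2^2\le e^{\|\psi\|_2^2}$. The continuous map

$$\psi\mapsto-\big((g-1)P_\psi\big)^{(1)}$$

sends the finite-dimensional ball $\|\psi\|_2\le2\rho$ into itself. By Brouwer's theorem it has a fixed point $\psi$. The function $G=gP_\psi$ then satisfies $G^{(1)}=0$ and

$$\|G-1\|_2\le\rho e^{2\rho^2}+\sqrt{e^{4\rho^2}-1}\le4\rho.$$

Lemma 7 applies to $f=G/\mathbb EG-1$, which has $\|f\|_2\le5\rho$. Using $\binom mr\le(em/r)^r$, we get

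$$\Big|\mathbb E\prod_k(1+f(X_k))-1\Big|\le\sum_{r\ge1}(150e\rho)^r<1.$$

Hence $\mathbb E\prod_kG(X_k)\ne0$. But $\prod_kP_\psi(X_k)=\prod_{i,j}(1+\psi_i(j))$ is deterministic, so $\mathbb E\prod_kg(X_k)\ne0$. ∎

### 2.5 Tail Probabilities

In this subsection, $m\ge3$ and $f$ takes values in $[0,1]$. Write $W=S-mp$, $V=\operatorname{Var}S$, and $K(z)=\log\mathbb Ee^{zW}$.

**Lemma 9.** *On a disk $|z|\le c$, the function $K$ is analytic and $|K'''(z)|\le CV$.*

*Proof.* Theorem 8 with $g=e^{zf}$ gives analyticity for $|z|\le1/2000$. We next show that

$$\mathbb Ee^{th}\le1+C\sigma^2\qquad(-1\le t\le1).\tag{9}$$

The summands of $f^{(1)}$ are independent, centered, and bounded by 1. Their total variance is at most $1/4$. Also, $|h+f^{(1)}|\le1$.

Let $\mathcal E$ be the event that some partial sum of $f^{(1)}$ exceeds 3 in absolute value. Condition on the summands up to the first such partial sum, which has absolute value at most 4. The remainder $R$ satisfies $\Pr(|R|<1)\ge3/4$ and $\mathbb Ee^{|R|}\le2e^{1/4}$.

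If $|R|<1$, then $|h|>1$. Hence $\Pr(\mathcal E)\le\frac43\sigma^2$ and $\mathbb E(e^{|h|};\mathcal E)\le C\sigma^2$. Outside $\mathcal E$ we have $|h|\le4$, so $e^{th}-1-th\le Ch^2$. This proves (9).

By (3), (9), and (2),

$$\operatorname{Re}K(z)\le K(\operatorname{Re}z)\le Cm\sigma^2\le CV.$$

Since $K(0)=0$, the Borel–Carathéodory and Cauchy inequalities give the claim on a smaller disk. ∎

**Lemma 10.** *There is an absolute constant $C_1$ with the following property. Let $x,\ell\ge0$, and suppose $tx-K(t)\ge\ell$ for some $t\ge0$. Then, for $b\ge C_1\log(2+\ell)$,*

$$\Pr(W\ge x+b)\le\bar\Phi(\sqrt{2\ell}).$$

*Proof.* Choose an absolute $t_0>0$, at most half the radius in Lemma 9, such that $V/2\le K''\le2V$ on $[0,t_0]$. It will be decreased once more below. The constants $C$ in this proof do not depend on $t_0$, and $C_1$ is chosen last. We use the standard estimate

$$\bar\Phi(\sqrt{2\ell})\ge ce^{-\ell}/\sqrt{2+\ell}.\tag{10}$$

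If $x\ge K'(t_0)$, then $tx-K(t)$ is nondecreasing on $[0,t_0]$, so we may assume $t\ge t_0$. Markov's inequality gives the bound $e^{-\ell-t_0b}$, which suffices by (10).

Otherwise choose $t\in[0,t_0)$ with $K'(t)=x$. This $t$ maximizes $tx-K(t)$. Write the maximum as $\zeta^2/2\ge\ell$ with $\zeta\ge0$. If $V\le2/t_0^2$, then $\ell\le t_0K'(t_0)\le4$, and Chebyshev's inequality suffices. We may therefore assume $v:=\sqrt{K''(t)}\ge1/t_0$.

Tilt the law of $W$ by $e^{tW-K(t)}$. By Lemma 9, the tilted characteristic function of $W-x$ is

$$\exp\big(-v^2\theta^2/2+O(v^2|\theta|^3)\big)\qquad(|\theta|\le c).$$

For small enough $c$, it differs from $e^{-v^2\theta^2/2}$ by at most $Cv^2|\theta|^3e^{-v^2\theta^2/4}$. Esseen's smoothing inequality shows that the tilted distribution function is uniformly within $C/v$ of the centered normal one with variance $v^2$.

Let $\varphi$ be the standard normal density and

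$$M(u)=\int_0^\infty e^{-uy}\varphi(y)\,dy=e^{u^2/2}\bar\Phi(u).$$

The function $e^{-ty}\mathbf 1(y\ge b)$ has total variation at most 2. Undoing the tilt therefore gives

$$e^{\zeta^2/2}\Pr(W\ge x+b)\le M(tv)-\int_0^{b/v}e^{-tvy}\varphi(y)\,dy+\frac Cv.\tag{11}$$

From $\zeta^2/2=\int_0^t\tau K''(\tau)\,d\tau$ we get $\zeta\ge tv/2$ and $|\zeta-tv|\le Ct^2v$. Since $|M'(u)|\le u^{-2}$, it follows that $M(tv)\le M(\zeta)+C/v$.

For $b\ge1/t_0$, the integral in (11) is at least $\varphi(1)/(et_0v)$. This exceeds the sum of the two error terms if $t_0$ is small enough. Thus $\Pr(W\ge x+b)\le\bar\Phi(\zeta)\le\bar\Phi(\sqrt{2\ell})$. ∎

**Proposition 11.** *Let $\delta\ge0$. Suppose that both $g=f$ and $g=1-f$ satisfy*

$$\mathbb E\prod_{k\le r}g(X_k)\le(\mathbb Eg+\delta)^r\qquad(1\le r\le m).\tag{12}$$

*Then $S$ has binomial tails with shift $\delta+C\log m/m$.*

*Proof.* By symmetry it suffices to treat the upper tail. Let $b=C_2\log m$ with $C_2$ large. Take $q\ge p+\delta+2b/m$ and an integer $s$ with $mq\le s\le m$. We may assume $q<1$.

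Put $\Lambda_q(t)=m\log(1+q(e^t-1))$. For $t\ge0$, expand the product in $e^{tS}\le\prod_k(1+(e^t-1)f(X_k))$ and apply (12). Since $\partial_q\Lambda_q(t)\ge m(1-e^{-t})\ge\frac m2\min(t,1)$,

$$\log\mathbb Ee^{tS}\le\Lambda_{p+\delta}(t)\le\Lambda_q(t)-b\min(t,1).\tag{13}$$

Let

$$\ell=mD(s/m\,\|\,q)=\sup_{t\ge0}\big(ts-\Lambda_q(t)\big),$$

with maximizer $t_*\in[0,\infty]$. As $q\ge1/m$, we have $\ell\le m\log m$.

If $t_*\ge1$, then (13) and Markov's inequality give $\Pr(S\ge s)\le e^{-\ell-b}$, by a limit when $t_*=\infty$. This is at most $\bar\Phi(\sqrt{2\ell})$ by (10).

If $t_*<1$, put $x=s-b-mp\ge0$. Then (13) gives $t_*x-K(t_*)\ge\ell$, and Lemma 10 yields the same bound. In both cases (5) completes the proof. ∎

Theorem 6 and Proposition 11 prove the upper bounds of Theorem 3. Here and below, $m=2$ is covered by making $C$ so large that the shift exceeds 1.

### 2.6 ProbMinHash3

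Keep only the first $n$ labels of each element of $A\cup B$. Regard each pair of an element and a position as a key, and its label as its bin. Let $U_k$ hold one independent uniform variable per element, which places $T_k(d)$ within its interval.

Let $f_n(X_k)$ be the collision indicator if every element has produced label $k$, and 0 otherwise. This is a bin function, so Theorem 3 applies with a constant independent of $n$.

Almost surely $\sum_kf_n(X_k)=S$ for all large $n$, and $\mathbb Ef_n\to J_P$. Letting $n\to\infty$ proves Theorem 1 for ProbMinHash3 with any larger constant.

### 2.7 ProbMinHash4

With the same $U_k$, ProbMinHash4 is a Latin design with one permutation per element. Theorem 3 would give a shift of order $\log^2m/m$. We save a logarithm through the observation behind the stop limit of [3]: most components are settled by small hash values.

Normalize both weight functions to sum to 1, and put $\bar w=\max(w_A,w_B)$. At most two elements have $\bar w(d)>1/2$. We first reveal the $U_k$ and then the permutations of these elements.

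The other permutations are revealed in ascending order of their values. Step $(d,j)$ tells each row $k$ whether $\pi_d(k)=j$. *Phase* $l\ge1$ consists of the steps with

$$(l-1)\bar w(d)\le e_{j-1}<l\,\bar w(d).$$

Such a step chooses uniformly among $m-j+1=me^{-e_{j-1}}\ge me^{-l/2}$ rows. Each row knows from its own past whether it is eligible. By Lemma 4(ii), phase $l$ is, conditionally on the past, an $a_l$-tame exposure with $a_l=16e^{l/2}/m$.

After phase $l$, row $k$ knows all its hash values with $T_k(d)<l\bar w(d)$. Its collision indicator $f(X_k)$ is therefore determined if both

$$\min_dT_k(d)/w_A(d)<l\qquad\text{and}\qquad\min_dT_k(d)/w_B(d)<l.$$

Each minimum is standard exponential. So a row is undetermined before phase $l$ with probability at most $2e^{1-l}$.

Let $g$ be $f$ or $1-f$. Set $g_L=g$ for the last nonempty phase $L$, and define backwards

$$g_{l-1}=\min\big(\max g_l,\ \mathbb E(g_l\mid\text{own past})+4a_l\log m\big).$$

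The maximum and the expectation range over the row's possible observations in phase $l$. If the row is determined before that phase, both $g_l$ and $g_{l-1}$ equal $g$. Hence

$$\mathbb Eg_{l-1}\le\mathbb Eg_l+8e^{1-l}a_l\log m.$$

Apply Lemma 5 conditionally, with the constant function 1 in the rows $k>r$. It shows that replacing $g_l$ by $g_{l-1}$ in the first $r$ rows cannot decrease the expected product.

Next, remove the at most two complete permutations with Lemma 4(i) and the one-step part of Lemma 5. Each raises the mean by at most $4\log m/(m-1)$. What remains in row $k$ is a function of $U_k$, so the expected product factorizes. This proves (12) with

$$\delta=\frac{8\log m}{m-1}+\frac{128e\log m}m\sum_{l\ge1}e^{-l/2}\le\frac{C\log m}m.$$

Proposition 11 now gives Theorem 1 for ProbMinHash4.

### 2.8 Conventional Jaccard Similarity

SuperMinHash arises from ProbMinHash4 with unit weights by an increasing transformation of all hash values [3]. Its collisions are therefore the same.

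FSS [5] has $m$ rounds in which every element is hashed to a random bin. They are followed by one round per bin in which all elements enter that bin. Within a round, elements are ranked by independent uniform values, which we include in $U_k$. The collision indicator is then the same bin function for every $k$, and Theorem 3 applies. This completes the proof of Theorem 1.

### 2.9 Monotone Rules

To prove Corollary 2, let $q=\min(1,J_P+\eta)$. The case $q=1$ is trivial. Otherwise (5) gives $\Pr(\mathrm{Bin}_q\ge s)\ge1/2$ for integers $s\le mq$. Together with Theorem 1, this shows

$$\Pr(S\ge s)\le2\Pr(\mathrm{Bin}_q\ge s)\qquad\text{for all integers }s.$$

By exchangeability, the set of collisions given $S=s$ is uniform among the $s$-subsets of $[m]$, as it is for independent components. The conditional acceptance probability is thus the same function of $s$ in both models. It is nonnegative and nondecreasing, hence a nonnegative combination of the functions $\mathbf 1(s\ge j)$. This proves the acceptance bound. The rejection bound is symmetric. ∎

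## 3 Examples

Two elements suffice to show that correlation is not entirely free. Let

$$w_A=(1,1),\qquad w_B=(1,1+\varepsilon).$$

Component $k$ fails to collide exactly when $T_k(1)<T_k(2)<(1+\varepsilon)T_k(1)$, up to null events. Thus $1-J_P=\varepsilon/(4+2\varepsilon)$.

### 3.1 Variance

**Proposition 12.** *For sufficiently small $\varepsilon>0$, depending on $m$,*

$$\operatorname{Var}(S/m)>J_P(1-J_P)/m.$$

*This holds for ProbMinHash4 whenever $m\ge2$, and for ProbMinHash3 whenever $m\ge18$.*

*Proof.* Write the joint density of $(T_1(d),T_2(d))$ as $\rho(x,y)e^{-x-y}$. If $x$ and $y$ lie in the same interval, then $\rho=0$. Otherwise

$$\rho=\frac m{m-1}\,\theta^{\,i-1},$$

where $i$ is the smaller of the two interval indices. For ProbMinHash4, $\theta=1$. For ProbMinHash3, $\theta=1-(m-1)^{-2}$, because two given labels first appear at positions $i<j$ with probability $m^{-2}(1-2/m)^{i-1}(1-1/m)^{j-i-1}$.

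Let $G,G'$ be independent with density $4xe^{-2x}$. By dominated convergence,

$$\lim_{\varepsilon\to0}\frac{\Pr(\text{components 1 and 2 both fail})}{(1-J_P)^2}=16\iint xy\,\rho^2e^{-2x-2y}\,dx\,dy=\mathbb E\rho(G,G')^2.$$

By Bernoulli's inequality, this is at least $(\frac m{m-1})^2(1-\Delta)$, where

$$\Delta=\Pr(G,G'\text{ lie in the same interval})+2(1-\theta)\,\mathbb E(i-1).$$

The collision indicators are therefore positively correlated for small $\varepsilon$ if $m\Delta<2-1/m$.

For ProbMinHash4, the Cauchy–Schwarz inequality on each interval gives

$$m\Delta\le\int_0^\infty16x^2e^{-3x}\,dx=\frac{32}{27},$$

which suffices for all $m\ge2$.

For ProbMinHash3, it bounds the first term of $\Delta$ by $\lambda\int_0^\infty16x^2e^{-4x}\,dx=\lambda/2$. Also, $\lambda\,\mathbb E(i-1)\le\mathbb E\min(G,G')=5/8$. Since $1/m\le\lambda\le1/(m-1)$,

$$m\Delta+\frac1m\le\frac m{2(m-1)}+\frac{5m^2}{4(m-1)^2}+\frac1m.$$

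The right side decreases in $m$ and is below $1.99$ at $m=18$. ∎

The excess is always small. Owen's bound in (2), combined with the truncation of Section 2.6 for ProbMinHash3, gives $\operatorname{Var}(S/m)\le J_P(1-J_P)/(m-1)$ for both algorithms and all weights.

### 3.2 Size of the Shift

For bin functions, hash $m$ keys and let $f$ indicate that a bin contains exactly one. Then $p=(1-1/m)^{m-1}$ lies in $[e^{-1},e^{-1+1/m}]$, and

$$\Pr(S=m)=\frac{m!}{m^m}\ge\frac{\sqrt{2\pi m}}e\,p^m.$$

The first line of (1) at $s=m$ forces $\eta=\Omega(\log m/m)$. This proves the optimality claim in Theorem 3.

For ProbMinHash4, take the two-element example with $\varepsilon=1/(10m)$. The map $T\mapsto e^{-T}$ turns the intervals into $m$ equal parts of $(0,1]$. Put $x=e^{-T_k(1)}$. Component $k$ fails if $e^{-T_k(2)}$ lies in the window $(x^{1+\varepsilon},x)$. Its length is between $\varepsilon\omega(x)$ and $\varepsilon$, where $\omega(x)=x^{1+\varepsilon}\log(1/x)\le1$.

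Require that the two permutations agree and that every $x$ lies in the upper nine tenths of its part. Each window then stays inside that part. Jensen's inequality gives

$$\Pr(S=0)\ge\frac{(0.9\,m\varepsilon)^m}{m!}\exp\Big(\frac m{0.9}\int_0^1\log\omega(x)\,dx\Big).$$

The integral equals $-1-\varepsilon-\gamma$, where $\gamma$ is Euler's constant. Hence $\Pr(S=0)\ge(0.42\,\varepsilon)^m$ for large $m$.

With independent components this probability is at most $(\varepsilon/4)^m$, which is exponentially smaller. The second line of (1) at $s=0$ therefore forces $\eta\ge1/(60m)$ for large $m$.

### 3.3 Practical Considerations

By Theorem 1 and (5), a one-sided Clopper–Pearson limit for $J_P$ with error probability below $1/2$ remains valid when it is moved outward by $\eta$.

By Corollary 2, an index with $L$ bands of $r$ components misses a pair of similarity $J_P\ge\eta$ with probability at most

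$$2\big(1-(J_P-\eta)^r\big)^L.$$

For fixed $J_P>0$ and $r=O(\log m)$, we have $(J_P\pm\eta)^r=(1+o(1))J_P^r$. Asymptotically, correlated signatures can thus replace independent ones in such an index.

Our constants are large and have not been optimized. For signatures with only a few thousand components, the consequence of [14] stated in Section 1.2 can be numerically stronger than Theorem 6.

## 4 Outlook

Two logarithmic gaps remain. For ProbMinHash4, the order of the best shift lies between $1/m$ and $\log m/m$. For arbitrary functions of a Latin design, it lies between $\log m/m$ and $\log^2m/m$. It would also be useful to have a version of Theorem 1 with a small explicit constant.

## 5 Conclusion

Correlated generation can increase the variance of a similarity estimate, and it can make extreme errors exponentially more likely. A shift of the similarity by $O(\log m/m)$ nevertheless suffices to bound both tails by those of independent hashing, for all weights and input sizes. The same holds for arbitrary bin statistics of a hash partition and, with one more logarithm, for Latin hypercube sampling in every dimension.
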